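# Provable hardness of black-box variational inference with autoregressive flows

Claude

*Autonomous unpublished manuscript*

## Abstract

When the posterior is smooth and strongly log-concave, stochastic gradient methods find its best Gaussian approximation in polynomial time. One might expect the same for any variational family whose objective is convex, has a smooth energy term, and admits a gradient estimator with quadratically bounded noise. We show that affine autoregressive flows have all these properties and are nevertheless intractable. Approximating the best flow is PSPACE-hard for Bayesian logistic regression, and takes exponentially many queries in the black-box model. This holds for targets that can be sampled in polynomial time, and even if only one coordinate of the variational mean is requested.

## 1 Introduction

Let $p(z,x)$ be a model with latent variables $z\in\mathbb R^d$, and write $V(z)=-\log p(z,x)$. Variational inference (VI) fits a distribution $q_w$ to the posterior by minimizing the negative evidence lower bound

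$$f(w)=\underbrace{\mathbb E_{q_w}V(z)}_{l(w)}+\underbrace{\mathbb E_{q_w}\log q_w(z)}_{h(w)}. \tag{1}$$

Suppose that $V$ is $\mu$-strongly convex and $M$-smooth, and put $\kappa=M/\mu$. Domke, Garrigos and Gower [1] proved that proximal stochastic gradient descent (Prox-SGD) minimizes $f$ over Gaussians at a cost polynomial in $d$, $\kappa$ and the inverse accuracy. Their proof rests on convexity, smoothness and a quadratic noise bound. They left open how far such guarantees reach beyond Gaussians.

Their Gaussians are written $z=Cu+m$, with $C$ triangular and $u\sim\mathcal N(0,I)$. Allowing nonlinear dependence on earlier noise gives

$$z_i=T_w(u)_i=m_i(u_{<i})+s_i(u_{<i})\,u_i,\qquad i=1,\dots,d. \tag{2}$$

These are the inverse autoregressive flows of [5], with unrestricted conditioners $m_i,s_i$. Masked autoregressive flows [6] describe the same distributions. We call them *flows*.

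> **Central contributions (informal).** Flows have every structural property used in the Gaussian theory, and Prox-SGD converges over them. Yet for any fixed $\epsilon>0$, and targets with $\kappa\le d^\epsilon$, each of the following is intractable:
>
> - estimating the first coordinate of the optimal flow's mean to constant accuracy;
> - estimating $\min f$ to within $d^{1-\epsilon}$;
> - drawing one sample from any flow that is within $d^{1-\epsilon}$ of optimal.
>
> Each task is PSPACE-hard for Bayesian logistic regression (Thm. 8), and needs $\exp(d^{\Omega(\epsilon)})$ black-box queries (Thm. 9). If one-way functions exist, black-box methods cannot even compete with flows given by small networks (Cor. 10).

The tolerance $d^{1-\epsilon}$ is close to the largest possible: the Gaussian centered at the mode with covariance $I/M$ already has KL divergence at most $\frac d2\log\kappa$.

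The argument has three steps.

1. We establish the *structural properties* of the problem and a noise bound. They give an algorithm whose cost is exponential in $\kappa$.
2. We construct *multistage linear constraints* that can be satisfied only by a decision maker who knows a hidden bit.
3. We *embed* these constraints in a log-concave target. The posterior explores a single branch of the multistage problem. A flow cannot remove its Gaussian tails, and so has to face a random branch.

### 1.1 Related work

Polynomial guarantees for Gaussian VI appear in [1, 2, 3]. Convexity of the objective over monotone transport maps is also known [7]. Convex formulations have led to efficient algorithms for some infinite-dimensional families, including mean-field [8] and radial ones [9].

The closest lower bound is that of Park, Jang and Chen [4], who show that Gaussian VI needs $\kappa^{1-o(1)}$ queries. They too exploit a steep region that is reached only by Gaussian tails. Their bound rules out acceleration, whereas ours rules out polynomial cost. We know of no earlier superpolynomial lower bound for a convex VI problem with polynomial condition number.

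Section 3 recasts two classical ideas as linear constraints: the interactive proof for PSPACE [11, 12, 13] and secret sharing [14]. Interactive proofs have been used before to prove inapproximability for discrete stochastic problems [15]. For multistage stochastic programming, Dyer and Stougie [16] proved PSPACE-hardness with decision-dependent probabilities, and Shapiro and Nemirovski [17] argued that the convex case is intractable. In VI there is no external randomness to work with, because the optimizer chooses the distribution of every coordinate. Step 3 overcomes this obstacle.

## 2 Properties of VI with autoregressive flows

Proofs for this section are in Appendix B.

### 2.1 Structural properties and assumptions

Throughout, $V$ is $\mu$-strongly convex and $M$-smooth, with minimizer $\bar z$. The parameter $w=(m_i,s_i)_{i\le d}$ ranges over the Hilbert space $\mathcal H$ with norm

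$$\|w\|^2=\sum_i\mathbb E\left[m_i(u_{<i})^2+s_i(u_{<i})^2\right].$$

In particular, $m_1$ and $s_1$ are real numbers. Dropping an additive constant,

$$l(w)=\mathbb EV(T_w(u)),\qquad h(w)=-\sum_i\mathbb E\log s_i,$$

with $h=+\infty$ unless every $s_i$ is positive almost surely. Let $\bar w=(\bar z,0)$. The next lemma extends the Gaussian facts of [1, 22].

**Lemma 1.** *The function $l$ is $\mu$-strongly convex and $M$-smooth. The function $h$ is proper, closed and convex, and $\operatorname{prox}_{\gamma h}$ replaces each $s_i$ pointwise by $\frac12\big(s_i+\sqrt{s_i^2+4\gamma}\big)$. The objective has a unique minimizer $w^*$, and $\|w^*-\bar w\|^2\le d/\mu$.*

### 2.2 Gradient estimators

Let $\varphi$ be the standard normal density. Draw $u'\sim\mathcal N(0,I)$, and independently draw $\zeta$ from the density $\frac12(1+\zeta^2)\varphi(\zeta)$. Define $g\in\mathcal H$ by

$$g_i(u_{<i})=\frac{2\,(1,\zeta)}{1+\zeta^2}\;\partial_iV\big(T_w(u_{<i},\zeta,u'_{>i})\big). \tag{3}$$

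**Theorem 2.** *We have $\mathbb Eg=\nabla l(w)$ and*

$$\mathbb E\|g\|^2\le 4M^2\|w-w^*\|^2+4M^2d/\mu.$$

Thus $g$ is a quadratically bounded estimator in the sense of [1, Def. 5], and convergence follows.

**Theorem 3.** *Let $0<\Delta\le1$ and $w^0=(z^0,0)$, where $\|z^0-\bar z\|^2\le d/\mu$. Run Prox-SGD with step size $1/M$, averaging $J=\lceil16\kappa d/\Delta\rceil$ copies of (3) per step. After $T=\lceil2\kappa\log(8d/\Delta)\rceil$ steps,*

$$\mu\,\mathbb E\|w^T-w^*\|^2\le\Delta.$$

*The function $w^T$ can be evaluated at any one input with at most $(1+Jd)^T$ gradient queries.*

### 2.3 Challenges for optimization

The number of steps in Theorem 3 is polynomial, but the cost of evaluating the result is not. To rule out every better algorithm or representation, we use tasks that never ask for a flow to be written down.

**Definition 4.** Fix $\epsilon\in(0,1)$.

- **Mean:** with probability $9/10$, output a number within $1/(6\sqrt\mu)$ of $m_1^*$.
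- **Value:** with probability $9/10$, output a number within $d^{1-\epsilon}$ of $\inf f$.
- **Sample:** up to total variation error $1/10$, output one draw from $q_w$, for some possibly random $w$ with $\mathbb Ef(w)\le\inf f+d^{1-\epsilon}$.

Table 1 compares flows with neighboring families. Both a smaller family and a larger one are tractable.

**Table 1.** Cost of VI for smooth, strongly log-concave targets with polynomial condition number.

| Family | Cost |
|---|---|
| Gaussian | polynomial [1] |
| Mean-field, arbitrary factors | polynomial [8] |
| Autoregressive, arbitrary conditionals | polynomial, since the optimum is the posterior [10] |
| Autoregressive, Gaussian conditionals (Eq. 2) | **PSPACE-hard; exponentially many queries** |
| Arbitrary conditionals, two coordinates at a time | **PSPACE-hard; exponentially many queries** |

## 3 Multistage linear constraints that hide a bit

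This section does not involve VI. Proofs are in Appendix C.

Fix a depth $n$, and let $B=2^L$ be the least power of two with $B\ge1000n$. Let $\mathbb F$ be the field with $B$ elements, encoded as $L$-bit strings. Let $\mathcal P$ be the set of the $B^4$ univariate polynomials over $\mathbb F$ of degree at most three. The entries of $c\in\mathbb F^n$ are called *challenges*.

**Definition 5.** A *claim tree* consists of checks $\chi_t:\mathcal P\times\mathbb F^{t-1}\to\mathbb F$, for $1\le t\le n$, and a leaf function $G:\mathbb F^n\to\mathbb F$. It has *value* $\theta\in\{0,1\}$ if there are polynomials $P_t^*\in\mathcal P$, depending on $c_{<t}$, such that for every $c$,

$$\chi_1(P_1^*)=\theta,\qquad \chi_t(P_t^*,c_{<t})=P_{t-1}^*(c_{t-1})\ \ (t\ge2),\qquad G(c)=P_n^*(c_n). \tag{4}$$

The tree is *local* if $G$ is constant and each $\chi_t$ depends on at most three challenges.

A decision maker first chooses $\alpha_0\in\mathbb R$. In round $t$ it chooses $\alpha_t\in\mathbb R^{\mathcal P}$ and then sees $c_t$. Put $o_0(1)=\alpha_0$, $o_0(0)=1-\alpha_0$, and $o_0(s)=0$ for all other $s\in\mathbb F$. For $t\ge1$ put

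$$o_t(s)=\sum_{P:\,P(c_t)=s}\alpha_t(P).$$

The constraints, for all $t$ and $P$, are

$$0\le\alpha_0\le1,\qquad \alpha_t(P)\ge0,\qquad \sum_P\alpha_t(P)\le1, \tag{C1}$$

$$\alpha_t(P)-o_{t-1}\big(\chi_t(P,c_{<t})\big)\le0, \tag{C2}$$

$$1-o_n(G(c))\le0. \tag{C3}$$

By (4), they are always satisfied by the *honest strategy*, which sets $\alpha_0=\theta$ and takes $\alpha_t$ to be the indicator of $P_t^*$. Any strategy that usually satisfies them must start near $\theta$.

**Theorem 6.** *Consider a claim tree of value $\theta$. Suppose that, conditionally on $\alpha_0,\dots,\alpha_t$ and $c_{<t}$, each value of $c_t$ has probability at most $2/B$. Then*

$$\mathbb P\left(\text{(C1)–(C3) hold up to }B^{-5}\ \text{ and }\ |\alpha_0-\theta|\ge\tfrac13\right)\le0.05.$$

The value can be hard to find in two senses.

**Theorem 7.**

1. *A quantified Boolean formula can be converted in polynomial time into a local claim tree whose value is its truth value.*
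2. *For each $n$ there is a random claim tree, with fixed checks and a uniformly random value $\theta$, such that any algorithm making fewer than $2^n$ queries to $G$ has output independent of $\theta$.*

## 4 Solving VI is provably hard

Proofs for this section are in Appendices D and E. Our first target is logistic regression with a standard Gaussian prior and known offsets. With the labels absorbed into the signs of the data, its potential is

$$V(z)=\tfrac12\|z\|^2+\sum_j\log\big(1+e^{a_j^\top z+b_j}\big). \tag{5}$$

**Theorem 8 (Logistic regression).** *For every $\epsilon\in(0,1)$, each of Mean, Value and Sample is PSPACE-hard for targets of the form (5). This holds with $\kappa\le d^\epsilon$, at most $d^{1+\epsilon}$ observations, and integer data bounded by $d^\epsilon$. In particular, none has a randomized polynomial-time algorithm unless $\mathrm{BPP}=\mathrm{PSPACE}$.*

In the black-box model, a query at $z$ returns $V(z)$ and $\nabla V(z)$, and all other computation is free.

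**Theorem 9 (Black-box queries).** *For every $\epsilon\in(0,1)$ and infinitely many $d$, each of the three tasks requires $\exp(d^{\Omega(\epsilon)})$ queries on targets with $\mu=1$, $\kappa\le d^\epsilon$ and $\|\bar z\|\le d$. Moreover, for infinitely many $\kappa$, Mean requires $\exp(\Omega(\kappa^{1/60}))$ queries on targets with $\mu=1$, $d\le\kappa^2$ and $\|\bar z\|\le\kappa$.*

Gradient descent supplies the starting point for Theorem 3 at polynomial cost. Hence the query complexity of Mean on this last class is $\exp(\kappa^{\Theta(1)})$.

The difficulty does not come only from the size of the optimal conditioners. Call a flow *small* if its conditioners are computed by a network of size at most $d^2$, with linear, ReLU and threshold units.

**Corollary 10 (Small networks).** *Assume that one-way functions exist. Then no polynomial-time black-box algorithm solves Sample on the first class of targets in Theorem 9, even if $\inf f$ is replaced by the infimum over small flows.*

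Nor is the difficulty confined to Gaussian conditionals. For even $d$, let $\mathcal Q_2$ contain all densities of the form

$$q(z)=\prod_{t=1}^{d/2}q(z_{2t-1}\mid z_{\le2t-2})\;q(z_{2t}\mid z_{\le2t-2}).$$

The conditionals are arbitrary. The only restriction is that the two coordinates of each pair are generated in parallel.

**Theorem 11 (Two coordinates at a time).** *For every $\epsilon\in(0,1)$, Value and Sample over $\mathcal Q_2$ require $\exp(d^{\Omega(\epsilon)})$ queries on targets with $\kappa\le d^\epsilon$, for infinitely many $d$. They are also PSPACE-hard, with the same bound on $\kappa$, when $V$ is an explicit quadratic plus a weighted sum of logistic losses.*

The construction behind Theorems 8 and 9 works as follows. Each bit of a challenge records whether the maximum of $N$ latent coordinates exceeds a threshold, which is close to the median of the maximum of $N$ standard Gaussians. The potential charges a large price $K$ per unit of excess. The posterior avoids this price by cutting off the tails. A flow can avoid it only by shifting or shrinking many Gaussians, which is too costly when $N\gg K^2$. So the bits of a good flow are nearly fair coins. Steep penalties then impose (C1)–(C3) on the remaining coordinates, and Theorem 6 forces the first coordinate to reveal $\theta$.

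## 5 Discussion

Convexity, smoothness and a quadratic noise bound control the number of optimization steps. They do not make VI tractable, even when the posterior is easy to sample. A polynomial guarantee for flows must use something more, such as structure in the target or a low-dimensional linear space of conditioners.

The flow that witnesses a small objective in our proof has constant scales. The results for Value and Sample therefore also hold when only the shifts $m_i$ may depend on the past.

These are worst-case results, and the polynomial exponents in the construction are large. The variable order is part of the instance. Stacks of layers that share an order are covered, since they again have the form (2), but stacks that permute the variables are not. We do not determine the correct power of $\kappa$ in the exponent. For constant $\kappa$, Theorem 3 gives quasi-polynomial cost, and we do not know whether polynomial cost is possible.

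## A Notations

We write $a_+=\max(a,0)$ and $\operatorname{sp}(a)=\log(1+e^a)$. We freely use $B\ge1024$, $n\le B/1000$ and $nL\le B^2$.

| Object | Description |
|---|---|
| $\tau=\lceil8\sqrt L\rceil$ | threshold |
| $\delta=\mathbb P(\mathcal N(0,1)>\tau)$ | tail probability |
| $N$ | an integer with $\lvert(1-\delta)^N-\frac12\rvert\le2\delta$ |
| $\eta=B^{-4}$ | width of the transition from bit 0 to bit 1 |
| $K=B^{17}$ | price of exceeding the threshold |
| $W=B^{20}$ | price of violating a constraint |
| $\sigma=B^{-103}$ | scale used by the honest flow |

Such an $N$ exists, because consecutive powers of $1-\delta$ differ by at most $\delta$. The Mills ratio bounds, together with $8\sqrt L\le\tau\le9\sqrt L\le B$, give

$$\delta\le\varphi(\tau)\le2\tau\delta,\qquad B^{-60}\le\delta\le B^{-40},\qquad N\delta\le1. \tag{6}$$

The last inequality holds because $e^{-N\delta}\ge(1-\delta)^N>e^{-1}$. In particular, $N$ can be found in time polynomial in $B$.

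## B Structural properties and convergence

**Proof of Lemma 1.** Since $u_i$ is independent of $u_{<i}$, we have $\mathbb E\|T_w(u)\|^2=\|w\|^2$. So $w\mapsto T_w$ is a linear isometry into $L^2$, and $l$ inherits the convexity and smoothness constants of $V$. Its gradient is

$$\nabla l(w)_i=\mathbb E\big[(1,u_i)\,\partial_iV(T_w(u))\mid u_{<i}\big]. \tag{7}$$

The function $h$ is convex and proper. It is closed by Fatou's lemma, applied to $s-1-\log s\ge0$. Minimizing pointwise gives the proximal formula. Being closed, proper and strongly convex, $f$ has a unique minimizer.

For $\lambda>0$ we have $h(\bar w+\lambda(w^*-\bar w))=h(w^*)-d\log\lambda$. Optimality at $\lambda=1$ gives $\langle\nabla l(w^*),w^*-\bar w\rangle=d$. Since $\nabla l(\bar w)=0$, the left side is at least $\mu\|w^*-\bar w\|^2$. ∎

**Proof of Theorem 2.** The factor $2/(1+\zeta^2)$ is the importance weight that turns the law of $\zeta$ into $\mathcal N(0,1)$. So (3) has mean (7). The same change of measure gives

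$$\mathbb E\|g\|^2=2\,\mathbb E\|\nabla V(T_w(u))\|^2\le2M^2\|w-\bar w\|^2.$$

Now use $\|w-\bar w\|^2\le2\|w-w^*\|^2+2d/\mu$. ∎

**Proof of Theorem 3.** The map $w\mapsto w-\nabla l(w)/M$ is $(1-1/\kappa)$-Lipschitz. The proximal operator is nonexpansive, and $w^*$ is a fixed point of their composition. Put $e_t=\mathbb E\|w^t-w^*\|^2$. By Theorem 2 and $J\ge8\kappa$,

$$e_{t+1}\le\Big(1-\frac1\kappa\Big)e_t+\frac4J\Big(e_t+\frac d\mu\Big)\le\Big(1-\frac1{2\kappa}\Big)e_t+\frac{4d}{J\mu}.$$

Since $e_0\le4d/\mu$, we get $\mu e_T\le4de^{-T/(2\kappa)}+8\kappa d/J\le\Delta$.

Fix the draws used at all steps. One evaluation of $w^{t+1}$ takes $1+Jd$ evaluations of $w^t$ and $Jd$ further queries. By induction, one evaluation of $w^t$ takes at most $(1+Jd)^t-1$ queries. ∎

## C Claim trees

**Proof of Theorem 6.** Define

$$Z_t=\mathbf 1\Big\{\sum_P\alpha_t(P)_+\le2\Big\}\sum_{P\ne P_t^*}\alpha_t(P)_+\,\mathbf 1\{P(c_t)=P_t^*(c_t)\}.$$

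Distinct elements of $\mathcal P$ agree on at most three points. Hence $\mathbb EZ_t\le12/B$, and Markov's inequality gives $\mathbb P(\sum_tZ_t\ge1/4)\le48n/B\le0.05$.

Suppose that all constraints hold up to $B^{-5}$. Then $\sum_P\alpha_t(P)_+\le2$ by (C1). Put $\theta_0=\theta$ and $\theta_t=P_t^*(c_t)$. By (4) and (C2),

$$o_t(\theta_t)\le\alpha_t(P_t^*)+Z_t\le o_{t-1}(\theta_{t-1})+B^{-5}+Z_t.$$

Also $o_n(\theta_n)\ge1-B^{-5}$ by (C3), and $o_0(\theta)\le1+B^{-5}$ by (C1). Therefore

$$|\alpha_0-\theta|=|1-o_0(\theta)|\le(n+1)B^{-5}+\sum_tZ_t.$$

This is less than $1/3$ whenever $\sum_tZ_t<1/4$. ∎

**Proof of Theorem 7, part 1.** We follow Shen [13], with two changes that keep the degree constant and the checks local.

We may assume that the formula is in prenex form with a 3-CNF matrix [18]. Replace the $k$ occurrences of each variable $X$ by new variables $X^1,\dots,X^k$, existentially quantified innermost. Add the implications $X\to X^1\to\dots\to X^k\to X$. The truth value is unchanged, and now each variable occurs at most three times.

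Write the result as $Q_1X_1\cdots Q_aX_a\bigwedge_{j\le b}C_j$. Represent literals by $X$ or $1-X$, and a clause by the polynomial $C_j=1-\prod(1-\text{literal})$ over $\mathbb F$. For a polynomial $\Pi$, let $\Pi|_0$ and $\Pi|_1$ denote its restrictions in the variable $X_i$, and define

$$\forall_i\Pi=\Pi|_0\,\Pi|_1,\qquad \exists_i\Pi=1-(1-\Pi|_0)(1-\Pi|_1),\qquad \Lambda_i\Pi=(1-X_i)\Pi|_0+X_i\Pi|_1.$$

Let $O_1,\dots,O_{n'}$ be the sequence

$$Q_1,\Lambda_1,\quad Q_2,\Lambda_1,\Lambda_2,\quad\dots,\quad Q_a,\Lambda_1,\dots,\Lambda_a,$$

and let $i_t$ be the index of the variable on which $O_t$ acts. The depth of the tree is $n=n'+b$.

Set $\Pi_{n'}=\prod_jC_j$ and $\Pi_{t-1}=O_t\Pi_t$. The operators $\Lambda_i$ preserve values at Boolean points, so $\Pi_0$ is the truth value. Each quantifier is applied to a multilinear polynomial, so every $\Pi_t$ has degree at most three in each variable.

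Let $\xi^0=0\in\mathbb F^a$. For $t\le n'$, obtain $\xi^t$ from $\xi^{t-1}$ by setting coordinate $i_t$ to $c_t$. Let $P_t^*$ be $\Pi_t$ with $X_{i_t}$ left free and the other variables fixed by $\xi^{t-1}$. According to the type of $O_t$, let $\chi_t(P,c_{<t})$ be

$$P(0)P(1),\qquad 1-(1-P(0))(1-P(1)),\qquad\text{or}\qquad(1-\xi^{t-1}_{i_t})P(0)+\xi^{t-1}_{i_t}P(1).$$

Then $\chi_t(P_t^*,c_{<t})=\Pi_{t-1}(\xi^{t-1})$ and $P_t^*(c_t)=\Pi_t(\xi^t)$.

For $t=n'+j$, let $P_t^*$ be the constant $\prod_{i>j}C_i(\xi^{n'})$, and let $\chi_t(P,c_{<t})=P(0)\,C_j(\xi^{n'})$. Take $G\equiv1$. Now (4) holds, and each check reads at most three challenges. ∎

**Proof of Theorem 7, part 2.** Let every $\chi_t(P,\cdot)$ be the coefficient of the linear term of $P$. Give each string $c$ of length less than $n$ an independent uniform mask $\rho_c\in\mathbb F$. Starting from a root label $\theta_\emptyset$, label the children of $c$ by

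$$\theta_{(c,e)}=\theta_c\,e+\rho_c,\qquad e\in\mathbb F.$$

Let $G(c)=\theta_c$ at the leaves. If $\theta_\emptyset=\theta$, then (4) holds with $P_t^*(X)=\theta_{c_{<t}}X+\rho_{c_{<t}}$.

We claim that for any set $S$ of fewer than $2^n$ leaves, the law of $G|_S$ does not depend on $\theta_\emptyset\in\mathbb F$. This is trivial for $n=0$. For $n\ge1$, the subtrees below the root are independent given their own root labels, and at most one of them contains $2^{n-1}$ or more points of $S$. By induction, the laws in the other subtrees do not depend on their labels. The label of the exceptional subtree is uniform whatever $\theta_\emptyset$ is. This proves the claim.

Now fix the randomness of an adaptive algorithm. The event that a given transcript occurs prescribes the values of $G$ on a fixed set of fewer than $2^n$ leaves. Its probability therefore does not depend on $\theta$. ∎

## D The hard targets

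### D.1 Construction

Fix a claim tree of value $\theta$. Let $k$ range over the $nL$ bits of the challenges. The first coordinate of $z$ is $\alpha_0$. Then, for $t=1,\dots,n$, come the following, in order:

- the $B^4$ coordinates $\alpha_t(P)$;
- the *noise coordinates* $y_{k1},\dots,y_{kN}$, for each bit $k$ of round $t$;
- two coordinates $r_k,r_k'$, for each bit $k$ of round $t$.

There are $d_0\le B^5/500$ coordinates other than noise coordinates, and $d_1\le B^{63}$ in total.

Put $\beta_k=(r_k-r_k')/\eta$. For an assignment $e$ of values to some of the bits, define the affine function

$$\operatorname{dist}(\beta,e)=\sum_{k:\,e_k=0}\beta_k+\sum_{k:\,e_k=1}(1-\beta_k).$$

We form a list of affine constraints $\lambda_j(z)\le0$, of three kinds.

- **(L1)** The constraints (C1), with nonnegativity written as $-B^5\alpha_t(P)\le0$, together with $-B^5\beta_k\le0$ and $B^5(\beta_k-1)\le0$.
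- **(L2)** For all $k,j$: $\;-r_k\le0$, $\;-r_k'\le0$, $\;y_{kj}-\tau-r_k\le0$, and $\;y_{kj}-\tau-\eta-r_k'\le0$.
- **(L3)** For each constraint in (C2) or (C3), and each assignment $e$ to the challenges that it reads, $\lambda^e(\alpha)-4\operatorname{dist}(\beta,e)\le0$. Here $\lambda^e(\alpha)$ is the left side of that constraint under $e$.

Let $v(z)=\max_j\lambda_j(z)_+$. Every $\lambda_j$ has gradient norm at most $B^{10}$, so $v$ is convex and $B^{10}$-Lipschitz. Call a potential $V$ *admissible* if, for all $z$,

$$Wv(z)-B^3\ \le\ V(z)-\tfrac12\|z\|^2-K\sum_k(r_k+r_k')\ \le\ B^{90}v(z)+B^3. \tag{8}$$

We also use a version *pinned at* $b\in\{0,1\}$, in which $\pm(\alpha_0-b)\le0$ are added to the list.

### D.2 Good flows reveal the hidden bit

Let $u_{kj}$ be the base noise of the coordinate $y_{kj}$, and define

$$\hat r_k=\big(\max_ju_{kj}-\tau\big)_+,\qquad \hat r_k'=\big(\max_ju_{kj}-\tau-\eta\big)_+,\qquad \hat\beta_k=\frac{\hat r_k-\hat r_k'}\eta\in[0,1].$$

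Let $c\in\mathbb F^n$ be the challenge sequence whose $k$-th bit is $\mathbf 1\{\hat\beta_k\ge1/2\}$. These quantities depend only on the base noise, so the flow has no control over them.

By (6),

$$\mathbb P(0<\hat\beta_k<1)\le N\eta\varphi(\tau)\le2B^{-3}. \tag{9}$$

The bits of $c$ are independent, and each takes either value with probability at most $\frac12+3B^{-3}$. Hence

$$\mathbb P(c_t=s)\le B^{-1}(1+6B^{-3})^L\le2/B\qquad\text{for all }s\in\mathbb F. \tag{10}$$

For $z=T_w(u)$, define

$$\mathcal E=v(z)+\sum_k\big(|r_k-\hat r_k|+|r_k'-\hat r_k'|\big),\qquad f_0=\frac{d_1}2+K\sum_k\mathbb E(\hat r_k+\hat r_k').$$

**Lemma 12.** *If $V$ is admissible, every flow satisfies $f(w)\ge f_0+K\,\mathbb E\mathcal E-B^3-1$.*

*Proof.* Put $D_k=\sum_j\mathbf 1\{u_{kj}>\tau\}\,|y_{kj}-u_{kj}|$. Considering the index that maximizes $u_{kj}$, and using (L2), we get

$$\hat r_k\le\big(\max_jy_{kj}-\tau\big)_++D_k\le r_k+v+D_k.$$

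It follows that $r_k-\hat r_k\ge|r_k-\hat r_k|-2v-2D_k$. The same holds for $r_k'$. Since $W\ge(4nL+1)K$, the lower bound in (8) yields

$$V(z)\ge\tfrac12\|z\|^2+K\sum_k(\hat r_k+\hat r_k')+K\mathcal E-4K\sum_kD_k-B^3. \tag{11}$$

Condition on $u_{<i}$. Since $-\log s\ge1-s$, coordinate $i$ satisfies

$$\mathbb E\big[\tfrac12z_i^2\mid u_{<i}\big]-\log s_i\ \ge\ \tfrac12+\tfrac12m_i^2+\tfrac12(s_i-1)^2. \tag{12}$$

If $i$ is a noise coordinate, then $z_i-u_i=m_i+(s_i-1)u_i$. Using $\delta\le\varphi(\tau)$ and $\mathbb E[u_i\mathbf 1\{u_i>\tau\}]=\varphi(\tau)$, we get

$$\mathbb E\big[\mathbf 1\{u_i>\tau\}\,|z_i-u_i|\mid u_{<i}\big]\le\varphi(\tau)\big(|m_i|+|s_i-1|\big). \tag{13}$$

Completing squares, the right side of (12) minus $4K$ times the right side of (13) is at least $\frac12-16K^2\varphi(\tau)^2$. By (6), the total deficit over all noise coordinates is at most

$$16\,nLN\,K^2\varphi(\tau)^2\le64B^{38}\delta\le1.$$

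Take expectations in (11) and add $h(w)$. ∎

Let $\hat z$ be the point with $y_{kj}=u_{kj}$, $r_k=\hat r_k$, $r_k'=\hat r_k'$, and $\alpha$ given by the honest strategy for $c$. The *honest flow* $\hat w$ sets $z_i=u_i$ on noise coordinates and $z_i=\hat z_i+\sigma u_i$ elsewhere. By our ordering of the coordinates, it has the form (2).

**Lemma 13.** *If $V$ is admissible, and is either unpinned or pinned at $\theta$, then $f(\hat w)\le f_0+B^6$.*

*Proof.* We first check that $v(\hat z)=0$. The constraints (L1) and (L2) are immediate. In (L3), if $e$ agrees with $c$, then $\lambda^e\le0$ and $\operatorname{dist}(\hat\beta,e)\ge0$. Otherwise $\lambda^e\le1$ and $\operatorname{dist}(\hat\beta,e)\ge1/2$.

Under $\hat w$ we therefore have $\mathbb Ev\le B^{10}\sigma\sqrt{d_0}\le B^{-90}$. Next,

$$\mathbb E\hat r_k^2\le N\varphi(\tau)\int_0^\infty t^2e^{-\tau t}\,dt\le4/\tau^2\le1.$$

So every coordinate other than a noise coordinate has $\frac12\mathbb Ez_i^2-\log\sigma\le1+103\log B$. The upper bound in (8) gives

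$$f(\hat w)\le f_0+d_0(1+103\log B)+1+B^3\le f_0+B^6.\qquad∎$$

**Lemma 14.** *Every flow satisfies $\mathbb P\big(\mathcal E\le B^{-10}\text{ and }|z_1-\theta|\ge\frac13\big)\le0.06$.*

*Proof.* By (9), all the $\hat\beta_k$ lie in $\{0,1\}$, except with probability at most $2/B\le0.01$. When they do, $\operatorname{dist}(\beta,e)\le\mathcal E/\eta$ for every assignment $e$ that agrees with $c$. If also $\mathcal E\le B^{-10}$, then (L1) and (L3) show that (C1)–(C3) hold for $c$ up to

$$v+4\mathcal E/\eta\le B^{-5}.$$

The variables $\alpha_0,\dots,\alpha_t$ and $c_{<t}$ are functions of base noise that precedes the noise defining $c_t$. They are therefore independent of $c_t$, and by (10), Theorem 6 applies. ∎

**Proposition 15.** *Let $V$ be admissible.*

1. *If $V$ is unpinned, every flow satisfies*
$$\mathbb P\big(|z_1-\theta|\ge\tfrac13\big)\le0.1+B^{-7}\big(f(w)-f(\hat w)\big).$$
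2. *The infimum of $f$ for a potential pinned at $1-\theta$ exceeds the infimum for one pinned at $\theta$ by at least $3$.*

*Proof.* By Lemma 14 and Markov's inequality, the probability in part 1 is at most $0.06+B^{10}\,\mathbb E\mathcal E$. Lemmas 12 and 13 give $K\,\mathbb E\mathcal E\le f(w)-f(\hat w)+2B^6$. Since $K=B^{17}$, part 1 follows.

If $V$ is pinned at $1-\theta$, then $\mathcal E\le B^{-10}$ implies $|z_1-\theta|\ge1/3$. Lemma 14 then gives $\mathbb E\mathcal E\ge0.94B^{-10}$ for every flow. By Lemma 12, $f\ge f_0+0.94B^7-B^3-1$. Compare this with Lemma 13. ∎

## E Proofs of the hardness theorems

### E.1 Recovering the bit from each task

Let the target be the product of $R=B^{\lceil400/\epsilon\rceil}$ copies of an admissible target, ordered copy by copy. Its dimension $d=Rd_1$ satisfies

$$d=B^{O(1/\epsilon)},\qquad d^\epsilon\ge B^{400},\qquad d^{1-\epsilon}\le B^{-40}R. \tag{14}$$

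Taking copies does not change $\mu$ or $M$. Conditionally on the noise of earlier copies, a flow restricts to a flow on the next copy, and $f$ is the sum of the expected objectives of these restrictions. Hence the minimum is multiplied by $R$, and the optimal flow is the product of the optimal flows.

Suppose that $\mu=1$. Each task recovers $\theta$ with probability at least $2/3$, using at most two calls.

- **Mean.** Under $w^*$, Proposition 15 gives $\mathbb P(|z_1-\theta|\ge1/3)\le0.1$. Since $z_1$ is Gaussian with mean $m_1^*$, this forces $|m_1^*-\theta|<1/3$. Round the estimate.
- **Value.** Run the algorithm on the products pinned at $0$ and at $1$. Their minima differ by at least $3R>2d^{1-\epsilon}$, and the smaller one identifies $\theta$.
- **Sample.** Round the first coordinate of a uniformly chosen copy. Average Proposition 15 over the copy, the earlier noise and the random flow. The error probability is at most $0.1+B^{-7}d^{1-\epsilon}/R$, plus $0.1$ for the total variation error.

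It remains to exhibit admissible potentials.

### E.2 Proof of Theorem 8

Deciding quantified Boolean formulas is PSPACE-complete [18]. Given a formula, take the local claim tree of Theorem 7. Each constraint in (C2) or (C3) reads at most four challenges. The list (L1)–(L3) therefore has at most $B^{64}$ entries and can be written down in polynomial time. Define

$$V(z)=\tfrac12\|z\|^2+\sum_k\big(\operatorname{sp}(Kr_k)+\operatorname{sp}(Kr_k')\big)+\sum_j\operatorname{sp}\big(W\lambda_j(z)-64L\big).$$

This has the form (5). It has at most $B^{65}$ observations, integer data bounded by $B^{31}$, $\mu=1$ and $M\le B^{125}$.

Since $\operatorname{sp}(a)\ge a_+$, the last sum is at least $Wv-64L$, and the lower bound in (8) holds. For the upper bound, (L2) gives $r_k\ge-v$, so

$$\operatorname{sp}(Kr_k)\le Kr_k+Kv+1,\qquad \operatorname{sp}(W\lambda_j-64L)\le Wv+B^{-64},$$

and likewise for $r_k'$. Summing shows that $V$ is admissible. The same argument covers the pinned versions. Section E.1 and (14) complete the proof. ∎

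### E.3 Proof of Theorem 9

Take the random claim tree of Theorem 7, and let (C3) read all $n$ challenges. Define

$$V(z)=\tfrac12\|z\|^2+K\sum_k(r_k+r_k')+\min_{z'}\Big\{Wv(z')+\frac{B^{60}}2\|z'-z\|^2\Big\}. \tag{15}$$

The last term is the Moreau envelope of the convex, $B^{30}$-Lipschitz function $Wv$. It is convex and $B^{60}$-smooth, and lies between $Wv-\frac12$ and $Wv$. The minimizer $z'$ is within $B^{-30}$ of $z$, and the gradient of the envelope is $B^{60}(z-z')$. Thus $V$ is admissible, with $\mu=1$, $\kappa=1+B^{60}$ and $\|\bar z\|\le\|\nabla V(0)\|\le B^{31}$.

We show that a query to $V$ can be answered with one query to $G$. Let $c^\circ\in\mathbb F^n$ be obtained by rounding each $\beta_k(z)$ to the nearer of $0$ and $1$. Consider any point within $B^{-30}$ of $z$, and at that point put

$$\omega=\max_{t,P,k}\{0,\,-\alpha_t(P),\,-\beta_k,\,\beta_k-1\}.$$

For a leaf $e\ne c^\circ$, one term of $\operatorname{dist}(\beta,e)$ is at least $1/4$ and the others are at least $-\omega$. The (L3) constraint for that leaf therefore has left side at most

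$$1+B^4\omega-4\big(\tfrac14-nL\omega\big)\le B^5\omega.$$

By (L1), removing all these leaf constraints does not change $v$ on this ball. It therefore does not change the minimum or the minimizer in (15). The remaining constraints depend on $G$ only through $G(c^\circ)$.

By Section E.1, an algorithm that makes $Q$ queries to the product target recovers $\theta$ with probability at least $2/3$, using at most $2RQ$ queries to $G$. Theorem 7 gives $Q\ge2^n/(2R)$. Since $n\ge B/2000$, this is $\exp(d^{\Omega(\epsilon)})$ by (14). The mode of the product has norm at most $\sqrt R\,B^{31}\le d$.

For Mean, a single copy suffices. This gives $Q\ge2^n=\exp(\Omega(\kappa^{1/60}))$ in dimension $d_1\le\kappa^2$. ∎

### E.4 Proof of Corollary 10

If one-way functions exist, there is a keyed, polynomial-time computable function that no polynomial-time oracle algorithm can distinguish from a random function [19, 20]. Use it, with key length $n$, to generate the masks $\rho_c$ for the target (15).

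Given the key and $\theta$, each $P_t^*$ is computed by a circuit of size polynomial in $n$. The honest flow for one copy is then computed by a network of size polynomial in $B$. After increasing the exponent of $R$ if needed, the product of the honest flows is small. Proposition 15 compares $f(w)$ with $f(\hat w)$. So any algorithm that competes with small flows recovers $\theta$ with probability at least $2/3$.

Such an algorithm gives a distinguisher. Given an oracle for the masks, draw $\theta$, run the algorithm, and test whether it recovers $\theta$. By Section E.3, each query can be answered with polynomially many mask evaluations and convex quadratic programs of polynomial size. With pseudorandom masks the test passes with probability at least $2/3$. With random masks and large $n$, it passes with probability $1/2$, by Theorem 7. This is a contradiction. ∎

### E.5 Proof of Theorem 11

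Use the construction of Appendix D with $N=1$ and $\tau=0$, and write $y_k,u_k$ for $y_{k1},u_{k1}$. The bounds (9) and (10), and $\mathbb E\hat r_k^2\le1$, still hold. Let $V_1$ be the potential from Section E.2 or E.3.

Pair every coordinate $z_i$ with a new twin $\tilde z_i$. Let $\mathcal I$ index the coordinates of $z$ that are not noise coordinates, and let $\nu=B^{-40}$. Define

$$V(z,\tilde z)=\nu\Big(V_1(z)-\tfrac12\|y\|^2\Big)+\tfrac12\|y\|^2+\tfrac12\|\tilde y\|^2+\frac1{2\sigma^2}\sum_{i\in\mathcal I}(z_i-\tilde z_i)^2.$$

This potential is $(\nu/3)$-strongly convex, and $\kappa\le B^{250}$.

Let $q\in\mathcal Q_2$ have finite objective $F(q)=\mathbb E_q[V+\log q]$. Generate each coordinate from its own standard Gaussian, through its conditional quantile function. This defines $c$ and $\mathcal E$ as before. Inequality (11) for $V_1$ and Lemma 14 remain valid, since their proofs did not use the affine form of the flow.

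Now condition on the earlier pairs. Talagrand's inequality [21] states that $W_2^2(q',\mathcal N(0,1))\le2\operatorname{KL}(q'\|\mathcal N(0,1))$ for every distribution $q'$ on $\mathbb R$. The quantile coupling attains $W_2$, so

$$\mathbb E\big[\tfrac12y_k^2+\log q(y_k\mid\text{past})\big]\ge-\tfrac12\log(2\pi)+\tfrac12\mathbb E(y_k-u_k)^2. \tag{16}$$

Each $\tilde y_k$ likewise contributes at least $-\frac12\log(2\pi)$.

For $i\in\mathcal I$, the twins are conditionally independent. So the conditional mean of $(z_i-\tilde z_i)^2$ is at least the sum of their conditional variances. Gaussians maximize entropy at fixed variance, and optimizing the two variances gives

$$\mathbb E\Big[\frac{(z_i-\tilde z_i)^2}{2\sigma^2}+\log q(z_i,\tilde z_i\mid\text{past})\Big]\ge-\log(2\pi\sigma^2). \tag{17}$$

Equality holds for Gaussian twins with a common mean and variance $\sigma^2$.

Let $F_0$ be the sum of all these logarithmic constants, plus $\nu K\sum_k\mathbb E(\hat r_k+\hat r_k')$. Combining (11), (16) and (17),

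$$F(q)\ge F_0+\nu\big(K\,\mathbb E\mathcal E-B^3\big)+\sum_k\mathbb E\Big[\tfrac12(y_k-u_k)^2-4\nu K|y_k-u_k|\Big].$$

The last sum is at least $-8nL\nu^2K^2\ge-\nu$. Hence

$$\frac{F(q)-F_0}\nu\ge K\,\mathbb E\mathcal E-B^3-1.$$

Extend the honest flow by making each twin a conditionally independent copy of its partner. The resulting $\hat q\in\mathcal Q_2$ attains all the logarithmic constants. The calculation in Lemma 13 gives

$$\frac{F(\hat q)-F_0}\nu\le d_0+1+B^3\le B^6.$$

Thus $(F-F_0)/\nu$ satisfies the bounds that Lemmas 12 and 13 give for $f-f_0$, and Proposition 15 holds with $F/\nu$ in place of $f$. By (14), $d^{1-\epsilon}\le\nu R$, so the reductions for Value and Sample in Section E.1 go through. Taking $V_1$ from Section E.2 gives PSPACE-hardness, and taking it from Section E.3 gives the query bound. ∎
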